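# Tight approximation bounds for partial inverse shortest path and assignment problems with only weight increases

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial inverse shortest path problem with only weight increases, arc weights are to be raised by a minimum total amount such that some shortest path contains a required set of arcs. Ley and Merkert proved NP-completeness on directed acyclic graphs with one required arc, and likewise for the assignment version. We show that both problems, with one required element, are NP-hard to approximate within $m^{1-\varepsilon}$ on planar graphs with $m$ edges and weights in $\{0,1\}$. For shortest paths, the graph is also acyclic and has maximum degree three. The exponent is optimal. Ley and Merkert asked whether the shortest path version stays hard if all required arcs are connected to the source or sink. On acyclic graphs, we determine the approximability of this case in terms of the number $\kappa$ of arcs that compete with a required arc. We give a polynomial-time $8\sqrt\kappa$-approximation and prove that a factor of $\kappa^{1/2-\varepsilon}$ is NP-hard to achieve, even for a single required arc entering the sink.

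**Keywords:** Bilevel Optimization, Inverse Problems, Planar Graphs, Approximation Algorithms, Hardness of Approximation

**Mathematics Subject Classification:** 90C27, 90C35, 90C60, 68Q17, 68W25

## 1 Introduction

In a partial inverse combinatorial problem, a leader changes the weights of a follower's problem such that some optimal follower solution contains a given set $R$. We consider the setting in which weights can only be increased and the leader pays the sum of the increases. The follower solves either a shortest path problem on a directed acyclic graph (DAG) or an assignment problem. As in Ley and Merkert [11], the resulting problems are called PISPP-W+ and PIAP-W+.

Both problems are NP-complete for $|R|=1$ [11, Theorems 3.1 and 3.2]. These theorems do not address planar graphs or approximation guarantees. Moreover, the required arc in their reduction lies in the middle of the path. The conclusion of [11] asks whether PISPP-W+ remains NP-complete if all of $R$ is connected to the source or sink. We call such instances *anchored*.

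Our first contribution strengthens both hardness theorems. With $|R|=1$ and weights in $\{0,1\}$, both problems are NP-hard to approximate within $m^{1-\varepsilon}$ on *planar* graphs with $m$ edges (Theorems 3.1 and 3.2). For PISPP-W+ this holds with maximum degree three. The primal heuristic of [11] has ratio at most $m$, so its worst-case guarantee is essentially the best possible, even on these instances.

Our second contribution concerns anchored instances. Here the relevant parameter is the number $\kappa\le m$ of competing arcs, defined in Section 2.1. For one required arc entering the sink, it counts the other arcs entering the sink. The heuristic has worst-case ratio $\kappa$ on anchored instances. We give an algorithm with ratio $8\sqrt\kappa$ (Theorem 4.1) and show that ratio $\kappa^{1/2-\varepsilon}$ is NP-hard (Theorem 3.3). Thus the anchored problem is NP-complete, but it is easier to approximate than the general one unless $\mathcal P=\mathcal{NP}$. The hard anchored instances are not claimed to be planar.

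Throughout, ties are broken in favour of the leader and each unit of increase costs one. Section 2 contains notation, basic bounds and earlier work. The hardness results are proved in Section 3, and the algorithm is presented in Section 4.

## 2 Partial inverse problems with only weight increases

### 2.1 Definition and notation

An instance of PISPP-W+ consists of a DAG $G=(V,E)$ with $m$ arcs, a source $s$, a sink $t$, weights $d\in\mathbb Q^E$ and a set $R\subseteq E$. A *completion* is an $s$-$t$-path containing $R$. A vector $w\ge0$ is *feasible* if some completion is a shortest $s$-$t$-path with respect to $d+w$. Its cost is $|w|=\sum_e w_e$, and the minimum cost is denoted by $\mathrm{OPT}$. PIAP-W+ is defined in the same way, with perfect matchings of a bipartite graph in place of paths.

The existence of a completion can be tested in polynomial time. If there is none, we set $\mathrm{OPT}=\infty$, and our algorithms assume that there is one. For a fixed completion, a cheapest $w$ can be found by linear programming, see [1] and [11, Theorem 2.6]. In particular, the decision versions of both problems are in $\mathcal{NP}$.

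We write $P[u,v]$ for the subpath of $P$ from $u$ to $v$, and $\operatorname{dist}_w$ for distances with respect to $d+w$. Since $G$ is acyclic, every directed walk is a path.

An instance of PISPP-W+ is *anchored* if $R$ is the union of an $s$-$a$-path $R_s$ and a $b$-$t$-path $R_t$, where $b$ is reachable from $a$. Either path may have no arcs. An arc outside $R$ is *competing* if it shares its tail with an arc of $R_s$ or its head with an arc of $R_t$. Let $C$ be the set of competing arcs and $\kappa=|C|$. Following a path forward from $s$ and backward from $t$ shows that

$$\text{an $s$-$t$-path is a completion if and only if it avoids } C. \tag{1}$$

### 2.2 Optimality conditions and minimal completions

A *minimal completion* is a completion $P_0$ of least $d$-weight. Let $Z_0$ be an optimal follower solution for $d$, and put $\Delta=d(P_0)-d(Z_0)$. We use two facts that correspond to [11, Lemma 2.1].

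**Lemma 2.1.** *Let $w\ge 0$, and let the completion $P$ be optimal for $d+w$.*

1. *$P$ remains optimal if $w$ is reset to zero on $P$.*
2. *$d(P)\le d(Z_0)+|w|$. In particular, $\mathrm{OPT}\ge\Delta$.*

*Proof.* Resetting lowers the weight of $P$ by $w(P)$, and that of any other solution by at most this amount. The second part follows from $d(P_0)\le d(P)\le(d+w)(P)\le(d+w)(Z_0)$. □

The heuristic of [11, Section 4.2] computes a cheapest $w$ that makes $P_0$ optimal.

**Proposition 2.2.** *For both problems, the heuristic has cost at most $m\Delta\le m\cdot\mathrm{OPT}$. On anchored instances of PISPP-W+, it has cost at most $\kappa\Delta\le\kappa\cdot\mathrm{OPT}$.*

*Proof.* Every other follower solution contains an element outside $P_0$. Raising all these elements by $\Delta$ therefore makes $P_0$ optimal. In the anchored case, (1) and the minimality of $P_0$ show that it suffices to raise the arcs of $C$. □

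**Example 2.3.** Take arcs $sv$ and $vb$ of weight 0, an arc $sb$ of weight 1, a required arc $bt$ of weight $D>0$, and $\kappa$ parallel arcs $vt$ of weight 0. The heuristic pays $\kappa D$, whereas raising $sv$ by $D+1$ is feasible. Its ratio thus comes arbitrarily close to $\kappa$.

### 2.3 Existing literature

**Partial inverse problems.** The reduction in [11] adapts one of Lai and Orlin [10]. It places two chains of choices on either side of the required arc, joins them by shortcuts, and makes the shortcuts expensive by using parallel copies. We keep this framework. Taking more copies in [11] would already give a large approximation gap on non-planar graphs. The new step in Theorem 3.1 is to express an NP-hard problem by shortcuts that do not cross.

Chanas and Zieliński [2] proved that the related question of possible criticality under interval weights is NP-complete on planar networks. Their reduction from Partition relies on large numbers, so it does not combine with the copying argument in polynomial size. Miller et al. [12] study versions in which edges are deleted. Grüne et al. [6] prove $\Sigma_2^p$-completeness for many NP-hard follower problems.

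**Connectivity-preserving cuts.** Suppose that $R=\{(b,t)\}$, that this arc has weight 1, and that all other weights are 0. Then PISPP-W+ asks for a minimum cut in the remaining graph that separates $s$ from $t$ and keeps $b$ reachable from $s$. Duan and Xu [5] introduced cuts of this type, and plain NP-hardness of the anchored case can also be obtained by adapting their reduction from Set Cover.

A preprint of Duan [4] gives an $O(\sqrt{|V|})$-approximation for the directed cut problem with arbitrary deletion costs and relates it to minimum label paths [8]. It also states NP-hardness of the cut problem on planar DAGs. That statement gives no approximation gap, and adding the arc $(b,t)$ need not preserve planarity. Theorem 4.1 handles arbitrary weights $d$, for which PISPP-W+ is no longer a cut problem.

| Problem | Ley and Merkert [11] | NP-hard factor | Achievable factor |
|---|---|---|---|
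| PISPP-W+, one required arc | NP-complete | $m^{1-\varepsilon}$, even if planar with degree $\le3$ | $m$ |
| PIAP-W+, one required edge | NP-complete | $m^{1-\varepsilon}$, even if planar | $m$ |
| Anchored PISPP-W+ | left open | $\kappa^{1/2-\varepsilon}$, even if $\lvert R\rvert=1$ | $8\sqrt\kappa$ |

Table 1: Overview of results. All shortest path instances are acyclic.

## 3 Complexity results

### 3.1 PISPP-W+ on a planar DAG

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate PISPP-W+ within a factor of $m^{1-\varepsilon}$. This holds even if $|R|=1$, all weights are in $\{0,1\}$, and $G$ is a simple planar DAG of maximum degree three. The decision version is NP-complete on these instances.*

In the reduction, a completion chooses a sequence of vertex sets. Shortcuts above and below the path force each set to contain its predecessor. Further shortcuts bound the lengths of nested subpaths. The weights telescope, so each of these bounds can test a different condition.

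*Proof.* We reduce from Vertex Cover [9]. Let a graph with vertex set $[n]$ and edges $e_1,\dots,e_\ell$ be given, together with a bound $k\le n$.

**Construction of instance.** Define vectors in $\mathbb Z^n$ by
$$g_0=0,\qquad g_j=-\mathbf 1_{e_j}\quad(j\in[\ell]),\qquad g_{\ell+1}=\mathbf 1 .$$
Let $\beta_j=-1$ for $j\in[\ell]$ and $\beta_{\ell+1}=k$. Put $T=n(\ell+1)$. For $p=(j-1)n+i$ with $i\in[n]$ and $j\in[\ell+1]$, let $\alpha_p\in\{-1,0,1,2\}$ be the $i$-th entry of $g_j-g_{j-1}$.

We first build an auxiliary DAG $G_0$ with source $s_T$ and sink $t_T$. Its *skeleton* consists of the required arc $r=(s_0,t_0)$ and the paths
$$s_p\to u_p^{z}\to s_{p-1},\qquad t_{p-1}\to v_p^{z}\to t_p\qquad(p\in[T],\ z\in\{0,1\}).$$
The arc $r$ has weight 1, the arc $(s_p,u_p^z)$ has weight $1+\alpha_pz$, and all other skeleton arcs have weight 0. We add three types of *shortcuts*:

1. $(u_p^1,v_p^0)$ of weight 0, for $p\in[T]$;
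2. $(u_{p+n}^0,v_p^1)$ of weight 0, for $p\in[T-n]$;
3. $(s_{jn},t_{jn})$ of weight $1+jn+\beta_j$, for $j\in[\ell+1]$.

Every vertex is incident to at most one shortcut. Every source-sink path contains either $r$ or exactly one shortcut, but not both.

To see that $G_0$ is planar, place the vertices as follows:
$$s_p=(-p-\tfrac12,0),\quad u_p^1=(-p,1),\quad u_p^0=(-p,-1),$$
$$t_p=(p+\tfrac12,0),\quad v_p^0=(p,1),\quad v_p^1=(p,-1).$$
Draw the skeleton with straight lines. Shortcuts of type 1 are upper half circles with centre $(0,1)$. Those of type 3 run vertically from their ends to height 1 and continue as upper half circles with the same centre. Those of type 2 are lower half circles with centre $(-n/2,-1)$. No two arcs cross.

A completion $P$ *violates* a shortcut $(u,v)$ if it contains $u$ and $v$ and $d(P[u,v])>d(u,v)$. By integrality, the difference is then at least 1.

**Claim.** *There is a vertex cover of size at most $k$ if and only if some completion in $G_0$ violates no shortcut.*

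Completions correspond to pairs $x,y\in\{0,1\}^T$, where the path visits $u_p^{x_p}$ and $v_p^{y_p}$. Split $x$ into consecutive blocks $x^1,\dots,x^{\ell+1}\in\{0,1\}^n$. Since $d(r)=1$ and all weights are non-negative, no shortcut of type 1 or 2 is violated if and only if
$$x_p\le y_p\quad(p\in[T]),\qquad y_p\le x_{p+n}\quad(p\in[T-n]). \tag{2}$$
The subpath from $s_{jn}$ to $t_{jn}$ has length $1+jn+S_j$, where
$$S_j=\sum_{i=1}^j(g_i-g_{i-1})^\top x^i=g_j^\top x^j-\sum_{i=1}^{j-1}g_i^\top(x^{i+1}-x^i). \tag{3}$$
Hence no shortcut of type 3 is violated if and only if $S_j\le\beta_j$ for all $j$.

**Forward direction.** Let every block of $x$ and of $y$ be the incidence vector of one vertex cover of size at most $k$. Then (2) holds, and (3) gives $S_j=g_j^\top x^j\le\beta_j$.

**Backward direction.** By (2), we have $x^1\le\dots\le x^{\ell+1}$. Since $g_i\le0$ for $i\le\ell$, equation (3) yields $g_j^\top x^j\le S_j\le\beta_j$ for every $j$. For $j\le\ell$, this says that $x^j$ covers $e_j$. Thus $x^{\ell+1}$ covers all edges. For $j=\ell+1$, it says that $x^{\ell+1}$ has at most $k$ ones. This proves the claim.

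**Creating the gap.** Fix an integer $\gamma>4/\varepsilon$ and let $K=T^\gamma$. We obtain $G$ from $G_0$ in three steps.

- Replace each vertex $z$ by a path $z(0)\to\dots\to z(K+1)$ with arcs of weight 0. Skeleton arcs enter at $z(0)$ and leave at $z(K+1)$.
- Replace each shortcut $(u,v)$ by $K$ copies $(u(i),v(K+1-i))$, $i\in[K]$, of the same weight.
- Subdivide every arc of weight at least 2 into arcs of weight 1.

The source is $s_T(0)$, the sink is $t_T(K+1)$, and $r$ remains the required arc. In the drawing, each vertex is stretched horizontally and the copies of a shortcut run side by side. Thus $G$ is a simple planar DAG of maximum degree three, with $m=O(KT^2)$. Each source-sink path in $G$ projects to a path of the same length in $G_0$, and the completions correspond bijectively.

Suppose that a completion $P$ in $G_0$ violates no shortcut. Raise each of the $4T$ skeleton arcs outside $P$ by $3T+1\ge d(P)$. A path using a raised arc is at least as long as $P$. Any other path different from $P$ follows $P$, takes a shortcut between two vertices of $P$, and follows $P$ again. It is not shorter than $P$ either. Applying each increase to one piece of the corresponding arc in $G$ gives
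$$\mathrm{OPT}\le4T(3T+1)\le16T^2.$$

Now suppose that every completion violates a shortcut. Let $P$ be a completion that is shortest in $G$ for $d+w$, and take a shortcut that it violates. Both ends of each of the $K$ copies lie on $P$, so each copy must be raised by at least 1. The copies are arc-disjoint, and hence $\mathrm{OPT}\ge K$.

Finally, $16T^2m^{1-\varepsilon}=O(T^{4+\gamma(1-\varepsilon)})=o(K)$. For all sufficiently large $T$, an $m^{1-\varepsilon}$-approximation therefore distinguishes the two cases. □

### 3.2 PIAP-W+ on a planar graph

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate PIAP-W+ within a factor of $m^{1-\varepsilon}$. This holds even if $|R|=1$, all weights are in $\{0,1\}$, and the bipartite graph is simple and planar. The decision version is NP-complete on these instances.*

We use node splitting as in [10, 11] and verify that it preserves planarity and the gap.

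*Proof.* Take $G_0$, $T$ and $K$ from the previous proof. Subdivide the skeleton arcs of weight at least 2 into arcs of weight 1, and leave the shortcuts unchanged.

**Construction of instance.** Split each non-terminal vertex $z$ into $z^-$ and $z^+$, joined by a *splitting edge* of weight 0. The source has only a plus copy and the sink only a minus copy. An arc $(u,v)$ becomes the edge $u^+v^-$ with the same weight. The edge arising from $r$ is required.

The resulting graph is bipartite. It is planar because, in our drawing, the incoming arcs are consecutive around every vertex. A perfect matching selects one arc leaving the source and one entering the sink. At every other vertex it selects either no arc, or one incoming and one outgoing arc. By acyclicity, perfect matchings therefore correspond to source-sink paths of the same weight.

Next, replace each splitting edge and each shortcut edge by $K$ internally disjoint paths, called its copies. If the edge has weight $\omega$, each copy has $2\omega+3$ edges. Its first $\omega$ odd-numbered edges have weight 1, and its other edges have weight 0.

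A perfect matching contains either all odd-numbered edges of a copy, in which case the copy is *active*, or all even-numbered ones. Using a replaced edge corresponds to activating exactly one of its copies. The final graph is simple, planar and bipartite, and it has $O(KT^2)$ edges.

**Forward direction.** Suppose that some completion in $G_0$ violates no shortcut. The increases from the previous proof only affect skeleton edges. Every perfect matching then has the same modified weight as its path, so $\mathrm{OPT}\le16T^2$.

**Backward direction.** Suppose that every completion in $G_0$ violates a shortcut. Let $M$ be a perfect matching that contains the required edge and is optimal for $d+w$. Its path $P$ violates some shortcut $(u,v)$.

For $i\in[K]$, obtain a perfect matching $M_i$ from $M$ as follows. Remove the skeleton edges of $P[u,v]$. Activate the $i$-th copy of the shortcut, and the $i$-th copy of the splitting edge at each inner vertex of $P[u,v]$.

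Then $d(M_i)\le d(M)-1$, so the optimality of $M$ implies $w(M_i\setminus M)\ge1$. The set $M_i\setminus M$ only contains edges of $i$-th copies. These $K$ sets are therefore disjoint, and $|w|\ge K$. The theorem follows by the same calculation as before. □

### 3.3 PISPP-W+ with a required arc at the sink

**Theorem 3.3.** *For every $\varepsilon\in(0,\frac12)$, it is NP-hard to approximate anchored PISPP-W+ within a factor of $\kappa^{1/2-\varepsilon}$. This holds on simple DAGs in which the only required arc enters the sink and has weight 1, while all other weights are 0. On such instances the decision version is NP-complete, and approximation within $m^\delta$ is NP-hard for an absolute constant $\delta>0$.*

As in [4, 5], the leader will pay once for each colour met by the chosen path. However, the leader also pays for closing the branches that the path does not take. To obtain the exponent $\frac12$, both the number of colours and the number of these branches must be close to the approximation gap. Lemma 3.5 provides this. Its proof uses the following theorem of Guruswami, Umans and Vadhan twice.

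**Theorem 3.4** ([7, Theorem 3.3]). *Let $\mathbb F$ be a field with $q$ elements, let $n,h,\mu$ be positive integers, and let $\varphi\in\mathbb F[\xi]$ be irreducible of degree $n$. For $f\in\mathbb F[\xi]$ of degree less than $n$ and $y\in\mathbb F$, define*
$$H_y(f)=\big((f^{h^j}\bmod\varphi)(y)\big)_{j=0}^{\mu-1}\in\mathbb F^\mu .$$
*Then every set $S$ of at most $h^\mu$ such polynomials satisfies*
$$\big|\{(y,H_y(f)):f\in S,\ y\in\mathbb F\}\big|\ \ge\ \big(q-(n-1)(h-1)\mu\big)\,|S|.$$

If $q$ and $h$ are powers of two, then $H_y(f+g)=H_y(f)+H_y(g)$, because squaring is additive in characteristic two. This observation is due to Cheraghchi [3]. In this case $\mathbb F$ and $\varphi$ can be constructed deterministically in time polynomial in $n$ and $\log q$ [13].

Below, each vertex of a DAG carries a set of colours. A path *meets* a colour if one of its vertices carries it.

**Lemma 3.5.** *Fix an integer $c\ge8$. From an instance of 3-Dimensional Matching, one can compute in polynomial time a polynomially bounded integer $q>2$ and a coloured DAG $D$ of size $q^{O(c^3)}$ with terminals $s,b$, such that the following hold.*

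1. *The colours come from a set of size $q^{c+1}$.*
2. *For every $s$-$b$-path, at most $q^{c+1}$ arcs have their tail on the path.*
3. *For a yes-instance, some $s$-$b$-path meets at most $q^3$ colours.*
4. *For a no-instance, every $s$-$b$-path meets at least $q^{c-3}$ colours.*

*Proof.* Let the instance be a set of triples in $[N]^3$. Let $h$ be the least power of two with $h\ge4Nc^3$, put $q=h^c$, and let $\mathbb F$ be the field with $q$ elements. Note that $(N+1)N^2\le q$. Define
$$W_i=\{\xi^{j-1}+\xi^{N+l-1}:(i,j,l)\text{ is a triple}\},\qquad f^*=1+\xi+\dots+\xi^{2N-1}.$$
Then $|W_i|\le N^2$. The instance is a yes-instance if and only if there are $f_i\in W_i$ with $f_1+\dots+f_N=f^*$.

Let $H_y$ be given by Theorem 3.4 with parameters $(n,h,\mu)=(2N,h,c^2)$. The theorem applies to sets of size at most $h^{c^2}=q^c$, with an expansion factor of at least $q-h^2/2$. For $\mathbf y=(y_1,\dots,y_c)\in\mathbb F^c$, write $H_{\mathbf y}=(H_{y_1},\dots,H_{y_c})$.

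**Construction of instance.** For each $\mathbf y\in\mathbb F^c$, build a block with layers $0,\dots,N$. The vertices of a layer are the states $\mathbf z=(z_1,\dots,z_c)\in(\mathbb F^\mu)^c$, with two exceptions: layer 0 contains only the state 0, and layer $N$ contains only $H_{\mathbf y}(f^*)$. There is an arc from $\mathbf z$ in layer $i-1$ to $\mathbf z'$ in layer $i$ if $\mathbf z'=\mathbf z+H_{\mathbf y}(f)$ for some $f\in W_i$.

Connect the blocks in series by single arcs. Let $s$ be the first vertex and $b$ the last one. Every $s$-$b$-path has $q^c(N+1)$ vertices, each of out-degree at most $N^2$. This gives property 2.

The vertex with state $\mathbf z$ in layer $i$ of block $\mathbf y$ receives the *labels* $(i,y_j,z_j)$ for $j\in[c]$. We first count the labels on a path and afterwards convert them to colours.

**Forward direction.** Let $f_1+\dots+f_N=f^*$ with $f_i\in W_i$, and put $g_i=f_1+\dots+f_i$. In every block $\mathbf y$, follow the states $H_{\mathbf y}(g_i)$. By additivity, this defines an $s$-$b$-path. Its labels are the $(N+1)q$ triples $(i,y,H_y(g_i))$.

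**Backward direction.** Consider a no-instance. Suppose that the set $\Lambda$ of labels on some $s$-$b$-path satisfies $|\Lambda|<q^{c-3}$. For polynomials $g$ of degree less than $2N$, define
$$\Lambda_i=\{(y,z):(i,y,z)\in\Lambda\},\qquad A_i(g)=\{y\in\mathbb F:(y,H_y(g))\in\Lambda_i\}.$$
Call $g$ *$i$-heavy* if $|A_i(g)|\ge h^2$.

There are at most $|\Lambda_i|$ polynomials that are $i$-heavy. Otherwise, take a set $S$ of $|\Lambda_i|+1\le q^c$ of them. Each $g\in S$ has at most $q-h^2$ pairs $(y,H_y(g))$ outside $\Lambda_i$. Theorem 3.4 thus gives
$$(q-h^2/2)\,|S|\le|\Lambda_i|+(q-h^2)\,|S|.$$
This implies $|\Lambda_i|\ge h^2|S|/2\ge|S|$, a contradiction.

Now fix $\mathbf y\in\mathbb F^c$. Choose polynomials $f_i\in W_i$ that induce the arcs of the path in block $\mathbf y$, and let $g_0=0,g_1,\dots,g_N$ be their partial sums. The state of the path in layer $i$ is $H_{\mathbf y}(g_i)$. Hence $\mathbf y\in A_i(g_i)^c$ for every $i$.

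The path traverses every block, so $A_0(0)=\mathbb F$ and $g_0$ is 0-heavy. On the other hand, $g_N\ne f^*$, and every $y\in A_N(g_N)$ satisfies $H_y(g_N)=H_y(f^*)$. The first coordinate of this equation says that $y$ is a root of $g_N-f^*$. Thus $|A_N(g_N)|<2N<h^2$, and $g_N$ is not $N$-heavy.

Consequently, for every $\mathbf y$ there are an index $i\in[N]$, an $(i-1)$-heavy polynomial $g$ and some $f\in W_i$ such that
$$g+f\text{ is not $i$-heavy}\qquad\text{and}\qquad \mathbf y\in A_i(g+f)^c.$$
There are at most $N^2|\Lambda|$ such triples $(i,g,f)$. Each accounts for at most $h^{2c}=q^2$ tuples $\mathbf y$. Hence $q^c\le N^2q^2|\Lambda|\le q^3|\Lambda|$, contrary to our assumption. So every $s$-$b$-path has at least $q^{c-3}$ labels.

**From labels to colours.** Since $N+1\le q$, the labels can be identified with distinct polynomials over $\mathbb F$ of degree less than $c^2+2$. Let $H'_y$ be given by Theorem 3.4 with parameters $(c^2+2,\ q/h,\ c)$. Replace each label $\lambda$ by the $q$ colours $(y,H'_y(\lambda))\in\mathbb F^{c+1}$, $y\in\mathbb F$.

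Property 1 is immediate, and property 3 follows from $(N+1)q^2\le q^3$. The theorem now applies to sets of up to $(q/h)^c=q^{c-1}$ labels, with an expansion factor of at least
$$q-(c^2+1)\,c\,q/h\ge q/2\ge1.$$
Applying it to $q^{c-3}$ labels of a path gives property 4. □

*Proof of Theorem 3.3.* We reduce from 3-Dimensional Matching [9]. Take $D$ from Lemma 3.5 and let $K=q^{c+1}$. Add a sink $t$, the required arc $r=(b,t)$, and one vertex for each of the $q^{c+1}$ colours.

A *bundle* consists of $K$ internally disjoint paths with two arcs each. Add a bundle from every vertex of $D$ to each of its colours, and a bundle from every colour to $t$. The arc $r$ has weight 1 and all other arcs have weight 0. The instance is anchored, with $\kappa=Kq^{c+1}=q^{2c+2}$.

For a yes-instance, let $P$ be an $s$-$b$-path meeting at most $q^3$ colours. Raise by 1 every arc of $D$ that has its tail on $P$ and does not belong to $P$. For each colour met by $P$, also raise by 1 the $K$ last arcs of its bundle to $t$. Every $s$-$t$-path other than $P+r$ contains a raised arc. Thus $P+r$ is shortest, and
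$$\mathrm{OPT}\le K+Kq^3<Kq^4.$$

For a no-instance, let $P+r$ be shortest for $d+w$. For each colour met by $P$, choose a vertex $v$ of $P$ that carries it. The two bundles provide $K$ arc-disjoint $v$-$t$-paths through this colour. Each has $d$-weight 0 and could replace a subpath containing $r$, so each must be raised by at least 1. Paths for different colours are arc-disjoint as well. Hence $\mathrm{OPT}\ge Kq^{c-3}$.

An approximation within $q^{c-7}=\kappa^{(c-7)/(2c+2)}$ therefore decides the instance. For large $c$, the exponent is at least $\frac12-\varepsilon$. For $c=8$, the factor is $q$ and $m=q^{O(1)}$, which gives the bound $m^\delta$. □

Reversing all arcs gives the same result for a required arc leaving the source.

## 4 An approximation algorithm for anchored PISPP-W+

**Theorem 4.1.** *For anchored instances of PISPP-W+ on a DAG with arbitrary rational weights, a feasible solution of cost at most $8\sqrt\kappa\cdot\mathrm{OPT}$ can be computed in deterministic polynomial time.*

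The idea is to replace the unknown optimal completion by $O(\sqrt\kappa)$ pieces from a family of polynomial size. For each piece, a linear program finds increases that are sufficient up to a small error. Raising the competing arcs then removes the errors of all pieces at once.

We delete all vertices that lie on no $s$-$t$-path. If $\Delta=0$ or $a=b$, the heuristic of Section 2.2 is optimal. We therefore assume $\Delta>0$ and $a\neq b$, and in particular $\kappa\ge1$.

Let $J=\lceil\sqrt{2\kappa}\,\rceil$. The algorithm tries several values of a budget $B>0$ and a target length $L$. For fixed $B$ and $L$, put $\theta=B/J$.

### 4.1 Segments and schedules

For every pair $u,x$ with $x$ reachable from $u$, including $x=u$, fix a $d$-shortest $u$-$x$-path. A *segment* is one of these paths followed by one more arc. There are at most $|V|m$ segments.

Let $Q$ be a segment starting at $u$. For $\tau\in\mathbb R$ and a vertex $x$ of $Q$, put $\tau_x=\tau+d(Q[u,x])$. We call $\tau$ *admissible* for $Q$ if there is a *witness* $w\ge0$ that vanishes on $R$ and satisfies $|w|\le B$ and
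$$\begin{aligned}
\operatorname{dist}_w(s,t)&\ge L-2\theta,\\
\operatorname{dist}_w(s,x)&\ge\tau_x-2\theta&&(x\in V(Q)),\\
\operatorname{dist}_w(x,t)&\ge L-\tau_x-2\theta&&(x\in V(Q)).
\end{aligned}\tag{4}$$

These conditions can be written as a linear system. Introduce potentials $\pi,\sigma$ with $\pi_s=\sigma_t=0$ and
$$\pi_{z'}-\pi_z\le d_e+w_e,\qquad \sigma_z-\sigma_{z'}\le d_e+w_e\qquad(e=(z,z')\in E).$$
Then replace $\operatorname{dist}_w(s,\cdot)$ by $\pi$ and $\operatorname{dist}_w(\cdot,t)$ by $\sigma$ in (4). This is equivalent, since potentials are lower bounds on distances and the distances themselves are potentials.

The admissible values are bounded, because $|w|\le B$ bounds the distances in (4). Hence they form a possibly empty interval $[\tau^-_Q,\tau^+_Q]$, which is found by solving two linear programs.

A *schedule* consists of $p\le J$ segments $Q_1,\dots,Q_p$ that concatenate to an $a$-$b$-path, together with admissible values $\tau^1,\dots,\tau^p$ such that
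$$d(R_s)\le\tau^1,\qquad \tau^j+d(Q_j)\le\tau^{j+1}\quad(j<p),\qquad \tau^p+d(Q_p)\le L-d(R_t). \tag{5}$$

Schedules can be found by dynamic programming. Let $F_0(a)=d(R_s)$ and $F_0(v)=\infty$ for $v\ne a$. For $j\in[J]$, set
$$F_j(v)=\min_Q\Big(\max\{F_{j-1}(u),\tau_Q^-\}+d(Q)\Big). \tag{6}$$
The minimum ranges over all segments $Q$ from some vertex $u$ to $v$ that have a non-empty interval and satisfy $F_{j-1}(u)\le\tau_Q^+$.

By induction, $F_j(v)$ is the least value of $\tau^j+d(Q_j)$ with which $v$ can be reached by $j$ segments subject to admissibility and the first two conditions in (5). So a schedule exists if and only if $F_p(b)\le L-d(R_t)$ for some $p\in[J]$, and backtracking yields one.

### 4.2 Existence of a schedule

Let $w^*$ be an optimal solution and $P^*$ a completion that is shortest for $d+w^*$. By Lemma 2.1, $w^*$ vanishes on $P^*$. Put $L^*=d(P^*)$.

**Lemma 4.2.** *If $B\ge\mathrm{OPT}$ and $L-\theta\le L^*\le L$, then a schedule exists.*

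*Proof.* Fix a topological order. Let $\omega(u,v)$ be the total $w^*$-weight of the arcs that have both ends between $u$ and $v$ in this order, inclusive.

Put $v_0=a$. As long as $v_{j-1}\ne b$, let $v_j$ be the first vertex of $P^*[v_{j-1},b]$ with $\omega(v_{j-1},v_j)>\theta$, or $b$ if there is none. This process ends with $v_p=b$. The arc sets counted in different steps are disjoint, so $(p-1)\theta<\mathrm{OPT}\le J\theta$. Thus $p\le J$.

Let $x_j$ be the predecessor of $v_j$ on $P^*$. Let $Q_j$ be the fixed shortest $v_{j-1}$-$x_j$-path followed by the arc of $P^*$ entering $v_j$. We have $\omega(v_{j-1},x_j)\le\theta$, and the last arc is not raised. Therefore
$$w^*(Q_j)\le\theta,\qquad d(Q_j)\le d(P^*[v_{j-1},v_j]).$$
The values $\tau^j=d(P^*[s,v_{j-1}])$ thus satisfy (5).

It remains to show that $w^*$ is a witness for $(Q_j,\tau^j)$. First, $\operatorname{dist}_{w^*}(s,t)=L^*\ge L-\theta$. Subpaths of $P^*$ are shortest for $d+w^*$, so for $x\in V(Q_j)$ the triangle inequality gives
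$$\operatorname{dist}_{w^*}(s,x)\ge d(P^*[s,v_j])-d(Q_j[x,v_j])-\theta\ge\tau^j_x-\theta$$
and
$$\operatorname{dist}_{w^*}(x,t)\ge d(P^*[v_{j-1},t])-d(Q_j[v_{j-1},x])-\theta=L^*-\tau^j_x-\theta\ge L-\tau^j_x-2\theta .$$
Hence (4) holds. □

### 4.3 From a schedule to a feasible solution

**Lemma 4.3.** *For any $B$ and $L$, a schedule can be turned in polynomial time into a feasible solution of cost at most $4\sqrt\kappa\,B$.*

*Proof.* Let $P$ be the completion formed by $R_s,Q_1,\dots,Q_p,R_t$. Compute a witness $w^j$ for each pair $(Q_j,\tau^j)$ and set
$$\bar w=w^1+\dots+w^p+2\theta\,\mathbf 1_C.$$
Obtain $w$ by resetting $\bar w$ to zero on $P[a,b]$. Since $\bar w$ vanishes on $R$, the vector $w$ vanishes on all of $P$. Its cost satisfies
$$|w|\le\Big(J+\frac{2\kappa}J\Big)B\le(2\sqrt{2\kappa}+1)B\le4\sqrt\kappa\,B.$$
By (5), every $x\in V(Q_j)$ satisfies
$$d(P[s,x])\le\tau^j_x,\qquad d(P[x,t])\le L-\tau^j_x. \tag{7}$$
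In particular, $d(P)\le L$.

Let $Z$ be a shortest $s$-$t$-path for $d+w$. We find a completion that is no longer than $Z$.

First suppose that $Z$ contains no vertex of $P[a,b]$. Then $Z$ is not a completion, so it contains an arc of $C$ by (1). Moreover, $w=\bar w$ on $Z$. By (4),
$$(d+w)(Z)\ge\operatorname{dist}_{w^1}(s,t)+2\theta\ge L\ge(d+w)(P).$$

Otherwise, let $x$ and $y$ be the first and the last vertex of $Z$ on $P[a,b]$. We claim that
$$(d+w)(Z[s,x])\ge d(P[s,x]).$$
If $Z[s,x]$ avoids $C$, then it follows $R_s$ up to $a$. In that case $x=a$ and equality holds. If $Z[s,x]$ contains an arc of $C$, choose $j$ with $x\in V(Q_j)$. The path $Z[s,x]$ has no arc of $P[a,b]$, so $w=\bar w$ on it. Now (4) and (7) give
$$(d+w)(Z[s,x])\ge\operatorname{dist}_{w^j}(s,x)+2\theta\ge\tau^j_x\ge d(P[s,x]).$$

The same argument with $R_t$ and the third line of (4) shows that $(d+w)(Z[y,t])\ge d(P[y,t])$. Therefore the concatenation of $P[s,x]$, $Z[x,y]$ and $P[y,t]$ is no longer than $Z$. It is a path because $G$ is acyclic, and it contains $R$. Thus $w$ is feasible. □

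### 4.4 Choice of budget and target length

**Algorithm 1** Approximation for anchored PISPP-W+

```
compute Δ and J
for B in { 2^i Δ : i = 0, ..., ⌈log₂ κ⌉ } do
    θ ← B / J
    for L in { dist₀(s,t) + iθ : i = 0, ..., J } do
        compute the admissible interval of every segment    ▷ system (4)
        search for a schedule                               ▷ recursion (6)
        if a schedule exists then
            construct and store a feasible solution         ▷ Lemma 4.3
return the cheapest stored solution
```

*Proof of Theorem 4.1.* Algorithm 1 solves polynomially many linear programs of polynomial encoding length. Every stored solution is feasible by Lemma 4.3.

Lemma 2.1 and Proposition 2.2 give $\Delta\le\mathrm{OPT}\le\kappa\Delta$. Hence one of the budgets satisfies $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. For this budget, Lemma 2.1 gives
$$\operatorname{dist}_0(s,t)\le L^*\le\operatorname{dist}_0(s,t)+J\theta,$$
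so one of the target lengths satisfies $L-\theta\le L^*\le L$. By Lemmas 4.2 and 4.3, this iteration stores a solution of cost at most $4\sqrt\kappa\,B\le8\sqrt\kappa\cdot\mathrm{OPT}$. □

## 5 Conclusion

Assume $\mathcal P\ne\mathcal{NP}$. With one required element, the approximation exponent of PISPP-W+ and PIAP-W+ in terms of $m$ is 1, and it stays 1 on planar graphs with weights in $\{0,1\}$. For anchored PISPP-W+, the exponent in terms of $\kappa$ is exactly $\frac12$. For the branch-and-bound scheme of [11], this means that branching until $R$ is anchored does not lead to a polynomially solvable class of subproblems. It does, however, give access to primal bounds with a better worst-case guarantee than minimal completions.

Two questions remain open. In terms of $m$, our bounds for anchored instances leave a gap between $m^\delta$ and $O(\sqrt m)$. Furthermore, we have treated planarity and anchoring separately, and we do not know how well instances with both properties can be approximated.

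## References

[1] Ravindra K. Ahuja and James B. Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

[2] Stefan Chanas and Paweł Zieliński. On the hardness of evaluating criticality of activities in a planar network with duration intervals. *Operations Research Letters*, 31(1):53–59, 2003.

[3] Mahdi Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[4] Qi Duan. Directed reachability-preserving minimum edge cut: Approximation and planar hardness. arXiv:2606.18225, 2026.

[5] Qi Duan and Jinhui Xu. On the connectivity preserving minimum cut problem. *Journal of Computer and System Sciences*, 80(4):837–848, 2014.

[6] Christoph Grüne, Dorothee Henke, Berit Johannes, Eva Ley, Maximilian Merkert, James B. Orlin, and Lasse Wulf. On the complexity of partial inverse problems. arXiv:2612.35701, 2026.

[7] Venkatesan Guruswami, Christopher Umans, and Salil Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4):20:1–20:34, 2009.

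[8] Refael Hassin, Jérôme Monnot, and Danny Segev. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14(4):437–453, 2007.

[9] Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[10] Tsung-Chyan Lai and James B. Orlin. The complexity of preprocessing. Technical report, MIT Sloan School of Management, 2003.

[11] Eva Ley and Maximilian Merkert. Solution methods for partial inverse combinatorial optimization problems in which weights can only be increased. Preprint, Optimization Online, February 2024; later published in *Journal of Global Optimization*. Numbering refers to the preprint.

[12] Benjamin A. Miller, Zohair Shafi, Wheeler Ruml, Yevgeniy Vorobeychik, Tina Eliassi-Rad, and Scott Alfeld. Attacking shortest paths by cutting edges. arXiv:2211.11141, 2022.

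[13] Victor Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54(189):435–447, 1990.
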